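# Envelope expectile regression with surplus dimensions: the limit law and a sharp inverse-square efficiency bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** The asymptotic theory of envelope expectile regression (EER) assumes that the model is fitted at the true envelope dimension $u$. We obtain the limit law of the EER estimator at every working dimension $k\ge u$, for a fixed number $p$ of predictors and any eigenvalue multiplicities of their covariance matrix. We require only that the moment functions have a finite nonsingular covariance and that the error has no atom at zero. The limit is the projection of a Gaussian vector onto an explicit cone. It is the known normal law when $k=u$, and it is not normal when $u<k<p$.

For elliptical predictors, with an error law that depends only on the material part, we compute the asymptotic covariance of the coefficients. With $r$ surplus dimensions, the estimator keeps at least a fraction $(r+1)^{-2}-o(1)$ of the efficiency gain available at $k=u$, in the Loewner order. Here $n\to\infty$ first, and then $p-u\to\infty$ with $r$ fixed. The constant is attained when the immaterial variation is isotropic with a variance different from the material eigenvalues. In that case one surplus dimension removes, in the limit, three quarters of the gain. Without the condition on the error, one surplus dimension can make a contrast arbitrarily less efficient than in ordinary expectile regression.

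**Keywords and phrases:** Envelope model, expectile regression, generalized method of moments, tangent cone, semicircle law.

**Contents**

1. Introduction
2. Envelope expectile regression
3. Estimation
4. Theoretical results
5. Extension to a data-driven dimension
6. Discussion and future work

Supplementary Material: Technical proofs

References

## 1. Introduction

Expectile regression (ER), introduced in [17], replaces the squared loss of linear regression by an asymmetric squared loss. It can therefore describe the tails of a response as well as its center. Envelope models [6] reduce the variance of regression estimators by locating a part of the data that is irrelevant to the regression and uncorrelated with the rest. For predictors, this structure is closely tied to partial least squares [5, 16].

Chen, Su, Yang and Ding [3] combined the two ideas in envelope expectile regression (EER), estimated by the generalized method of moments (GMM; [15]). Their main result, Theorem 2 with Corollary 1, states that the EER estimator is asymptotically normal and at least as efficient as the ER estimator. Parallel results hold for quantile regression [7] and Huber regression [20].

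These theorems concern a fit at the true envelope dimension $u$. Criteria in [19] estimate $u$ consistently, and the weighted estimators of [9, 10] concentrate their weight on $u$. The asymptotic theory then reduces to the case of known $u$. The likelihood ratio test for the dimension is studied in [18]. In applications one often errs toward a larger dimension, and [3, Section 5] regards this as a conservative choice with some cost in efficiency. We know of no earlier limit law for such a fit. The difficulty is that the true parameter is a singular point of the larger model.

In this paper we extend the main theorem of [3] to every working dimension $k\ge u$, under weaker regularity conditions, and determine how much of the efficiency gain survives.

* Theorem 1 gives the joint limit law of the estimators and GMM statistics for $k=u,\dots,p$. Theorem 2 of [3] is the case $k=u$.
* Theorems 2 and 3 treat elliptical predictors with an error law depending only on the material part. The coefficient estimator is then asymptotically at least as efficient as ER for every $k\ge u$. At $k=u+r$, its smallest possible share of the gain tends to $(r+1)^{-2}$ as $p-u\to\infty$.
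* Proposition 1 shows that this conclusion needs a condition on the error, even for Gaussian predictors.

The principle that a constrained estimator converges to a projection onto a tangent cone is due to Chernoff [4] and Geyer [12]. See [8] for its use at algebraic singularities. What is new here is the identification of the cone and the evaluation of the projection. The constant $(r+1)^{-2}$ comes from a sharp trace-norm inequality, Lemma 2.

Section 2 describes the model and its local geometry, and Section 3 defines the estimator. Section 4 states the main results. Section 5 applies them to dimension selection, and Section 6 discusses their limits. Proofs are in the Supplementary Material.

For an orthogonal projection $P$ we write $Q=I-P$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the Euclidean or operator norm, the Frobenius norm and the trace norm. Symmetric matrices are compared in the Loewner order, and $\dagger$ is the Moore–Penrose inverse. For an estimator, avar is the covariance matrix of the limit law of its $\sqrt n$-scaled error. A GOE matrix is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it.

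## 2. Envelope expectile regression

### 2.1. Expectile regression

Fix $\pi\in(0,1)$, and put $w(t)=|\pi-I(t<0)|$ and $\psi(t)=w(t)t$. The ER model for $Y\in\mathbb R$ and $X\in\mathbb R^p$ is

$$
Y=\mu_\pi+\beta_\pi^TX+\varepsilon,\qquad \mathrm E\{\psi(\varepsilon)\mid X\}=0. \tag{2.1}
$$

Let $\mu_X$ and $\Sigma_X$ be the mean and covariance of $X$, and let $W=(1,X^T)^T$. The parameter is $\theta=(\mu,\beta,\Sigma,\nu)$, with true value $\theta_0=(\mu_\pi,\beta_\pi,\Sigma_X,\mu_X)$. We identify symmetric matrices with their half-vectorizations, so $\theta\in\mathbb R^d$ with $d=1+2p+p(p+1)/2$. The moment function of [3] is

$$
s(\theta)=\begin{pmatrix}W\psi(Y-\mu-\beta^TX)\\ \mathrm{vech}\{\Sigma-(X-\nu)(X-\nu)^T\}\\ \nu-X\end{pmatrix}.
$$

Its sample mean is $e_n(\theta)$. The ER estimator $\tilde\theta$ solves $e_n(\theta)=0$.

### 2.2. Envelope expectile regression

For a symmetric matrix $A$ and a vector $v$, let

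$$
\kappa(A,v)=\dim\mathrm{span}\{v,Av,A^2v,\dots\}.
$$

This is the number of eigenspaces of $A$ that are not orthogonal to $v$. The envelope $\mathcal E$ is the smallest reducing subspace of $\Sigma_X$ containing $\beta_\pi$. Its dimension is $u=\kappa(\Sigma_X,\beta_\pi)$ [5, 16]. We call $P_{\mathcal E}X$ the material part and $Q_{\mathcal E}X$ the immaterial part.

The EER model of working dimension $k$ requires $\beta$ to lie in some $k$-dimensional reducing subspace of $\Sigma$. A reducing subspace can always be enlarged by an eigenvector, so the model is

$$
\Theta_k=\{\theta:\Sigma>0,\ \kappa(\Sigma,\beta)\le k\}.
$$

It contains $\theta_0$ exactly when $k\ge u$.

Let $\lambda_1,\dots,\lambda_q$ be the distinct eigenvalues of $\Sigma_X$, with eigenspaces $E_j$ and eigenprojections $P_j$. Put $\beta_j=P_j\beta_\pi$ and $\mathcal A=\{j:\beta_j\ne0\}$. Then $|\mathcal A|=u$ and $\mathcal E=\mathrm{span}\{\beta_j:j\in\mathcal A\}$.

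For a direction $h=(a,b,H,a')\in\mathbb R^d$, let $H_j$ be $P_jHP_j$ regarded as an operator on $E_j$. Define

$$
c_j=P_jb+\sum_{l\ne j}\frac{P_jH\beta_l}{\lambda_j-\lambda_l}
$$

and

$$
T_k=\Big\{h:\ \sum_{j\in\mathcal A}\kappa(H_j,\beta_j)+\sum_{j\notin\mathcal A}\kappa(H_j,c_j)\le k\Big\}. \tag{2.2}
$$

The set $T_k$ is closed and invariant under multiplication by real scalars. It is empty for $k<u$. The next lemma shows that it describes $\Theta_k$ exactly, after a smooth change of coordinates.

**Lemma 1.** *There is an analytic map $F:\mathbb R^d\to\mathbb R^d$ with $F(0)=\theta_0$ and derivative $I_d$ at $0$ such that, for all $h$ near $0$ and all $k$,*

$$
F(h)\in\Theta_k\iff h\in T_k .
$$

*The set $T_u$ is a linear space of codimension $p-u$. For $k>u$, the set $T_k$ spans $\mathbb R^d$. For $k<p$, it has Lebesgue measure zero.*

## 3. Estimation

Let $G=\mathrm E\{s(\theta_0)s(\theta_0)^T\}$, and let $\hat\Delta$ be any symmetric matrix converging in probability to $G^{-1}$. Put $Q_n(\theta)=e_n(\theta)^T\hat\Delta e_n(\theta)$. The EER estimator at dimension $k$ is any measurable $\hat\theta_k\in\Theta_k$ such that

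$$
J_{n,k}:=nQ_n(\hat\theta_k)\le n\inf_{\Theta_k}Q_n+o_p(1). \tag{3.1}
$$

Its coefficient component is $\hat\beta_k$.

This covers the two-step estimator of [3] at any $k\ge u$. The weight matrix used there is consistent, as shown in Section S.2. Their coordinates, which use a basis of the form $(I_k,A^T)^T$, parameterize a dense subset of $\Theta_k$ and so give the same infimum. One may also compute a single weight matrix from $\tilde\theta$ and use it for all $k$.

## 4. Theoretical results

We use the following conditions.

(A1) The observations are independent copies of $(X,Y)$, and (2.1) holds.

(A2) $G$ is finite and positive definite.

(A3) $\mathrm P(\varepsilon=0)=0$.

These follow from the assumptions of [3, Theorem 2]. We need neither a conditional density nor a compact parameter space. Define

$$
C=\mathrm{diag}\big(-\mathrm E\{w(\varepsilon)WW^T\},\,I,\,I\big),\qquad \Upsilon=C^{-1}GC^{-1},\qquad \|h\|_\Upsilon^2=h^T\Upsilon^{-1}h.
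$$

Let $\xi\sim N(0,\Upsilon)$. Let $\Pi_k(z)$ be a point of $T_k$ nearest to $z$ in the norm $\|\cdot\|_\Upsilon$, chosen measurably. It is unique for almost every $z$.

**Theorem 1.** *Assume (A1)–(A3). Then $\sqrt n(\tilde\theta-\theta_0)\xrightarrow{d}\xi$ and, for $u\le k\le p$,*

$$
\sqrt n(\hat\theta_k-\theta_0)=\Pi_k\{\sqrt n(\tilde\theta-\theta_0)\}+o_p(1).
$$

*Jointly over these $k$,*

$$
\sqrt n(\hat\theta_k-\theta_0)\xrightarrow{d}\Pi_k(\xi),\qquad J_{n,k}\xrightarrow{d}J_k:=\|\xi-\Pi_k(\xi)\|_\Upsilon^2 .
$$

The limit has mean zero because $T_k=-T_k$. The following corollary recovers the result of [3] and extends its efficiency comparison.

**Corollary 1.** *Assume (A1)–(A3).*

*(i) Let $\Psi$ be the Jacobian of the envelope parameterization in [3]. Then*

$$
\Pi_u(\xi)\sim N\big(0,\Psi(\Psi^TCG^{-1}C\Psi)^\dagger\Psi^T\big),\qquad J_u\sim\chi^2_{p-u}.
$$

*(ii) For $u<k<p$, the law of $\Pi_k(\xi)$ is not normal.*

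*(iii) Almost surely,*

$$
\|\Pi_u(\xi)\|_\Upsilon<\|\Pi_{u+1}(\xi)\|_\Upsilon<\dots<\|\Pi_p(\xi)\|_\Upsilon=\|\xi\|_\Upsilon .
$$

Thus every fit with $u\le k<p$ strictly improves on ER for the full parameter in the norm $\|\cdot\|_\Upsilon$. Every surplus dimension gives up part of that improvement.

To compare the coefficient estimators in the Loewner order, we add one condition.

(B) The vector $N=\Sigma_X^{-1/2}(X-\mu_X)$ is spherically distributed. The conditional law of $\varepsilon$ given $X$ depends on $X$ only through $P_{\mathcal E}X$.

This allows Gaussian and multivariate $t$ predictors satisfying (A2), and heteroscedasticity driven by the material part. Suppose $m=p-u\ge1$, and put

$$
\rho=\frac{\mathrm E N_1^4}{3},\qquad
\tau^2=\frac{m\,\mathrm E\{\psi(\varepsilon)^2\|Q_{\mathcal E}N\|^2\}}{[\mathrm E\{w(\varepsilon)\|Q_{\mathcal E}N\|^2\}]^2}.
$$

For $j\notin\mathcal A$, put

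$$
\sigma_j^2=\frac{\tau^2}{\lambda_j}+\rho\lambda_j\sum_{l\in\mathcal A}\frac{\lambda_l\|\beta_l\|^2}{(\lambda_j-\lambda_l)^2},\qquad
\gamma_j=\frac{\tau^4}{\lambda_j^2\sigma_j^2}.
$$

Under (B), the projection reduces to a problem that involves only the dimensions $m_j=\dim(E_j\cap\mathcal E^\perp)$, which sum to $m$. Take independent $x_j\sim N(0,I_{m_j})$ and GOE matrices $A_j$ of order $m_j$. For $0\le t\le m_j$, set

$$
D_j(t)=\min_{\mathrm{rank}\,P=t}\big\{\|Qx_j\|^2+\|QA_jP\|_F^2\big\}. \tag{4.1}
$$

Given $0\le r\le m$, choose integers $0\le r_j\le m_j$ with sum $r$ to minimize $\sum_jD_j(r_j)$. Let $\hat x_j=Px_j$ for the minimizing projection in block $j$; it is almost surely unique. For $m_j\ge1$, define

$$
g_j(r)=\mathrm E\|x_j-\hat x_j\|^2/m_j\in[0,1].
$$

Write $\mathcal D_k=\mathrm{avar}(\tilde\beta)-\mathrm{avar}(\hat\beta_k)$ for the efficiency gain at dimension $k$.

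**Theorem 2.** *Assume (A1)–(A3) and (B). For $0\le r\le m$,*

$$
\mathcal D_{u+r}=\sum_{j\notin\mathcal A}g_j(r)\,\gamma_jP_j,\qquad g_j(0)=1.
$$

*In particular, $\mathrm{avar}(\hat\beta_u)\le\mathrm{avar}(\hat\beta_k)\le\mathrm{avar}(\tilde\beta)$ for all $u\le k\le p$.*

We say that the immaterial variation is *isotropic* if $\mathcal E^\perp$ is an entire eigenspace of $\Sigma_X$. That is, $\Sigma_X$ acts on $\mathcal E^\perp$ as a scalar that is not one of its eigenvalues on $\mathcal E$.

**Theorem 3.** *There are constants $g^*_{m,r}$ and $g_{m,r}$, depending only on $m$ and $r$, such that for each fixed $r$,*

$$
\lim_{m\to\infty}g^*_{m,r}=\lim_{m\to\infty}g_{m,r}=\frac1{(r+1)^2},
$$

*and the following hold under (A1)–(A3) and (B), for $0\le r\le m$.*

*(i) For every $\Sigma_X$, we have $\mathcal D_{u+r}\ge g^*_{m,r}\mathcal D_u$.*

*(ii) If the immaterial variation is isotropic, then $\mathcal D_u\ne0$ and $\mathcal D_{u+r}=g_{m,r}\mathcal D_u$.*

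*(iii) If $\Sigma_X$ has simple eigenvalues, then $\mathcal D_{u+r}\ge\{1-4r\log(2m)/m\}\mathcal D_u$.*

Part (i) is a guarantee for all contrasts, all expectile levels and all spectra, and (ii) shows that its limiting constant is best possible. In the isotropic case with large $m$, one, two and three surplus dimensions leave about $1/4$, $1/9$ and $1/16$ of the gain. By (iii), a fixed number of surplus dimensions costs a vanishing fraction when the eigenvalues are simple.

**Remark 1.** The design of [3, Section 5] is isotropic, with $m=10$. For $\pi=1/2$ and normal errors it has $\tau^2=70$, $\sigma_j^2\approx84.5$ and $\gamma_j\approx58.0$. The asymptotic variance in an immaterial direction therefore falls from $70$ to about $12$ at $k=u$. For the last six coefficients at $n=800$, this gives standard deviations $0.27$ and $0.12$, matching the values quoted there.

The constant in Theorem 3 comes from the following inequality. The semicircle law has density proportional to $\sqrt{4-t^2}$ on $[-2,2]$.

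**Lemma 2.** *Let $M$ be a self-adjoint operator with $\|M\|\le2$. Let $e$ be a unit vector whose spectral measure is the semicircle law. Every finite-rank orthogonal projection $P$ with $Pe=e$ satisfies*

$$
\|QMP\|_1\ge1.
$$

*For each integer $L\ge1$, there is such a projection of rank $L$ for which $QMP$ has $L$ singular values equal to $1/L$. Its range is spanned by limits of vectors $f(M)e$ with $f$ a real polynomial.*

Finally, the Loewner comparison of [3, Corollary 1] does not extend to $k>u$ under (A1)–(A3) alone.

**Proposition 1.** *For every $\pi\in(0,1)$ and $K>0$, there are a dimension $p$, a model satisfying (A1)–(A3) with Gaussian predictors and $u=1$, and a vector $a$, such that*

$$
\mathrm{avar}(a^T\hat\beta_2)>K\,\mathrm{avar}(a^T\tilde\beta).
$$

## 5. Extension to a data-driven dimension

Because Theorem 1 is joint in $k$, it also gives the limit after selection. Use one weight matrix for all dimensions, and let

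$$
\hat k=\arg\min_{0\le k\le p}(J_{n,k}+\omega k),\qquad \omega>0.
$$

This is a GMM criterion of the type studied in [2]. The choice $\omega=2$ corresponds to AIC. Penalties that diverge slowly with $n$ are known to give consistent selection [2, 19]. We consider a penalty that does not depend on $n$.

**Corollary 2.** *Assume (A1)–(A3), and let $k^*=\arg\min_{u\le k\le p}(J_k+\omega k)$. Then*

$$
\big(\hat k,\sqrt n(\hat\theta_{\hat k}-\theta_0)\big)\xrightarrow{d}\big(k^*,\Pi_{k^*}(\xi)\big).
$$

*If also (B) holds and the immaterial variation is isotropic, then $\mathrm{avar}(\tilde\beta)-\mathrm{avar}(\hat\beta_{\hat k})=g\,\mathcal D_u$, where $g$ depends only on $m$ and $\omega$. In this case, as $m\to\infty$ with $\omega/m\to c$:*

*(i) if $c>1/2$, then $\mathrm P(k^*=u)\to1$ and $g\to1$;*

*(ii) if $c<1/2$, then $\mathrm P(k^*=u)\to0$ and $\limsup g\le1/4$;*

*(iii) if $c=0$, then $g\to0$.*

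The critical penalty in this setting is thus $(p-u)/2$, although each added dimension adds only one parameter. In the iterated limit, the AIC penalty loses the whole gain.

## 6. Discussion and future work

We have obtained the limit law of the EER estimator at every dimension that contains the truth. Under (B), we have also found the sharp limiting share of the efficiency gain that it retains.

The limits in Theorem 3 and Corollary 2 are iterated, with $n\to\infty$ before $m\to\infty$. We have not proved a rate for $g_{m,r}$, or a theorem with a specified joint growth of $p$ and $n$. As in [3], the estimator is a global minimizer, and a local search may behave differently. The cross-validation rule of [3] is not covered by Corollary 2. A natural next problem is the transition between parts (ii) and (iii) of Theorem 3 as the immaterial eigenvalues separate.

## Supplementary Material: Technical proofs

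### S.1. Proof of Lemma 1

For $h=(a,b,H,a')$, define the skew-symmetric matrix

$$
K_1=\sum_{j\ne l}\frac{P_jHP_l}{\lambda_l-\lambda_j}.
$$

This is the usual first-order rotation of the eigenspaces. It satisfies

$$
K_1\Sigma_X-\Sigma_XK_1=\sum_{j\ne l}P_jHP_l,\qquad P_j(b-K_1\beta_\pi)=c_j.
$$

For $j\in\mathcal A$, write $c_j=t_j\beta_j+o_j$, where $o_j\in E_j$ is orthogonal to $\beta_j$. Put

$$
K_2=\sum_{j\in\mathcal A}\frac{o_j\beta_j^T-\beta_jo_j^T}{\|\beta_j\|^2},\qquad K=K_1+K_2.
$$

Then $K_2$ commutes with $\Sigma_X$, and $K_2\beta_\pi=\sum_{j\in\mathcal A}o_j$. Set

$$
\beta^\circ=\sum_{j\in\mathcal A}(1+t_j)\beta_j+\sum_{j\notin\mathcal A}c_j,\qquad
\Sigma^\circ=\Sigma_X+\sum_jP_jHP_j,
$$

$$
F(h)=\big(\mu_\pi+a,\ e^K\beta^\circ,\ e^K\Sigma^\circ e^{-K},\ \mu_X+a'\big).
$$

The quantities $K,t_j,c_j$ are linear in $h$. The identities above give $F(h)=\theta_0+h+O(\|h\|^2)$.

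For small $h$, the blocks $\lambda_jI+H_j$ are positive definite with disjoint spectra, and $1+t_j\ne0$. Since $e^K$ is orthogonal,

$$
\kappa(e^K\Sigma^\circ e^{-K},e^K\beta^\circ)=\sum_j\kappa(\lambda_jI+H_j,P_j\beta^\circ).
$$

The right side is the sum in (2.2). This proves the equivalence.

The set $T_u$ is given by the conditions $c_j=0$ for $j\notin\mathcal A$ and $H_j\beta_j\in\mathrm{span}(\beta_j)$ for $j\in\mathcal A$. These are $\sum_jm_j=p-u$ independent linear conditions. Each can be corrected by one of the following directions:

* $H=0$ and $b\in E_j$, with $j\notin\mathcal A$;
* $b=0$ and $H=o\beta_j^T+\beta_jo^T$, with $j\in\mathcal A$ and $o\in E_j\cap\beta_j^\perp$.

These directions lie in $T_{u+1}$, so $T_{u+1}$ spans $\mathbb R^d$.

For $k<p$, the nonzero polynomial $\det(\beta,\Sigma\beta,\dots,\Sigma^{p-1}\beta)$ vanishes on $\Theta_k$. Hence $\Theta_k$ is null. Since $F$ is a local diffeomorphism and $T_k$ is a cone, $T_k$ is null as well. $\square$

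### S.2. Proof of Theorem 1

Condition (A2) gives $\Sigma_X>0$, $\mathrm E\|X\|^4<\infty$ and $\sqrt n\,e_n(\theta_0)\xrightarrow{d}N(0,G)$.

**Step 1: the rate.** Write $\alpha=(\mu,\beta^T)^T$, and let $e_{n1}$ be the first block of $e_n$. The slopes of $\psi$ are at least $\pi_*=\min(\pi,1-\pi)$, so

$$
(\alpha-\alpha_0)^T\{e_{n1}(\alpha_0)-e_{n1}(\alpha)\}\ge\pi_*(\alpha-\alpha_0)^T\Big(\frac1n\sum_iW_iW_i^T\Big)(\alpha-\alpha_0).
$$

Let $S_X$ be the sample covariance with divisor $n$. The other two blocks of $e_n$ are

$$
\mathrm{vech}\{\Sigma-S_X-(\bar X-\nu)(\bar X-\nu)^T\}\quad\text{and}\quad \nu-\bar X. \tag{S.1}
$$

Hence there is a constant $K_0$ such that, with probability tending to one, for all $\theta$,

$$
\|\theta-\theta_0\|\le K_0(\delta+\delta^2),\qquad \delta=\|e_n(\theta)\|+\|e_n(\theta_0)\|. \tag{S.2}
$$

For $k\ge u$ we have $Q_n(\hat\theta_k)\le Q_n(\theta_0)+o_p(n^{-1})=O_p(n^{-1})$. Thus $\hat\theta_k$ is $\sqrt n$-consistent by (S.2). So are $\tilde\theta$ and the first-step estimator with identity weight.

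For $\|\theta-\theta_0\|\le1$, the difference $\|s(\theta)-s(\theta_0)\|$ is at most a constant times $\|W\|^2\|\theta-\theta_0\|$. Since $\mathrm E\|W\|^4<\infty$, the sample second moment of $s$ at any consistent estimator converges to $G$. This justifies the weight matrices in Section 3.

**Step 2: linearization.** We have

$$
|\psi(\varepsilon-t)-\psi(\varepsilon)+w(\varepsilon)t|\le|t|\,I(|\varepsilon|\le|t|).
$$

For $\|h\|\le R$, the remainder in linearizing $\sqrt n\,e_{n1}$ at $\theta_0+h/\sqrt n$ is therefore bounded by

$$
\frac Rn\sum_i\|W_i\|^2I\big(|\varepsilon_i|\le R\|W_i\|/\sqrt n\big).
$$

Its expectation tends to zero by (A3) and dominated convergence. With (S.1) and the law of large numbers, this gives

$$
\sqrt n\,e_n(\theta_0+h/\sqrt n)=\sqrt n\,e_n(\theta_0)+Ch+o_p(1),
$$

uniformly on bounded sets.

Taking $h=z_n:=\sqrt n(\tilde\theta-\theta_0)$ shows that $z_n=-C^{-1}\sqrt n\,e_n(\theta_0)+o_p(1)\xrightarrow{d}\xi$. By Lemma 1, uniformly for bounded $t$,

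$$
nQ_n\{F(t/\sqrt n)\}=\|t-z_n\|_\Upsilon^2+o_p(1). \tag{S.3}
$$

**Step 3: the projection.** Let $\ell(z)$ be the squared $\Upsilon$-distance from $z$ to $T_k$. It is locally Lipschitz, hence differentiable almost everywhere. At a point of differentiability, its gradient is $2\Upsilon^{-1}(z-x)$ for every nearest point $x$. The nearest point is therefore unique there, and $\Pi_k$ is continuous there by compactness.

Put $t_n=\sqrt nF^{-1}(\hat\theta_k)$, using the local inverse. With probability tending to one, $t_n\in T_k$. Also $t_n=\sqrt n(\hat\theta_k-\theta_0)+o_p(1)$. Compare $\hat\theta_k$ with $F\{\Pi_k(z_n)/\sqrt n\}$, which lies in $\Theta_k$ with probability tending to one. By (3.1) and (S.3),

$$
\|t_n-z_n\|_\Upsilon^2=\ell(z_n)+o_p(1),\qquad J_{n,k}=\ell(z_n)+o_p(1).
$$

Let $d_\delta(z)$ be the diameter of $\{t\in T_k:\|t-z\|_\Upsilon^2\le\ell(z)+\delta\}$. It is upper semicontinuous in $z$. It decreases to zero as $\delta\downarrow0$ whenever the nearest point is unique. The portmanteau theorem gives, for $\epsilon>0$,

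$$
\limsup_n\mathrm P\{\|t_n-\Pi_k(z_n)\|\ge\epsilon\}\le\mathrm P\{d_\delta(\xi)\ge\epsilon\}.
$$

The right side tends to zero with $\delta$, which proves the expansion. Joint convergence follows from the continuous mapping theorem. $\square$

### S.3. Proof of Corollary 1

(i) The parameterization of [3] takes values in $\Theta_u$, so Lemma 1 gives $\mathrm{span}(\Psi)\subseteq T_u$.

Conversely, let $h\in T_u$. For small $t$, the subspace $e^{K(th)}\mathcal E$ reduces the covariance component of $F(th)$ and contains its coefficient component. This subspace is smooth in $t$. Hence $F(th)$ is the image of a smooth curve in the coordinates of [3], and $h\in\mathrm{span}(\Psi)$.

Thus $\Pi_u$ is the $\Upsilon^{-1}$-orthogonal projection onto $\mathrm{span}(\Psi)$, which has codimension $p-u$. Both assertions follow.

(ii) For $x\in T_k$, we have $\|\Pi_k(z)-x\|_\Upsilon\le2\|z-x\|_\Upsilon$. The support of $\Pi_k(\xi)$ is therefore all of $T_k$. By Lemma 1, this set is null, contains zero and spans $\mathbb R^d$. It is not an affine subspace, so the law is not normal.

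(iii) Since $T_k$ is a union of lines through zero, $\|\Pi_k(\xi)\|_\Upsilon^2=\|\xi\|_\Upsilon^2-J_k$. It suffices to show that $J_{k+1}<J_k$ whenever $\xi\notin T_k$.

Otherwise $x=\Pi_k(\xi)$ is also a nearest point in $T_{k+1}$. After rescaling, we may assume that $x$ lies in the neighborhood of Lemma 1, where $F$ is a diffeomorphism. The envelope dimension at $F(x)$ is at most $k$.

Apply Lemma 1 at $F(x)$. It gives two-sided smooth curves in $\Theta_{k+1}$ through $F(x)$ whose velocities span $\mathbb R^d$. Their preimages are curves in $T_{k+1}$ through $x$ with the same property. The residual $\xi-x$ is $\Upsilon^{-1}$-orthogonal to all these velocities. Hence $\xi=x\in T_k$, a contradiction. $\square$

### S.4. Proof of Theorem 2

Write $b$ and $H$ for the coefficient and covariance components of $\xi$. They are independent, because $\mathrm E\{\psi(\varepsilon)\mid X\}=0$.

**The law of $b$ and $H$.** Given $(P_{\mathcal E}N,\varepsilon)$, the vector $Q_{\mathcal E}N$ is spherical in $\mathcal E^\perp$. In the coordinates $(1,P_{\mathcal E}N,Q_{\mathcal E}N)$, both matrices in the sandwich covariance are therefore block diagonal, with a scalar last block. It follows that

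$$
\mathrm{Var}(b)P_j=(\tau^2/\lambda_j)P_j,\qquad j\notin\mathcal A. \tag{S.4}
$$

In an orthonormal eigenbasis of $\Sigma_X$, the matrix $H'=\Sigma_X^{-1/2}H\Sigma_X^{-1/2}$ satisfies

$$
\mathrm{Cov}(H'_{il},H'_{i'l'})=\rho(\delta_{ii'}\delta_{ll'}+\delta_{il'}\delta_{li'})+(\rho-1)\delta_{il}\delta_{i'l'} .
$$

The last term affects neither the off-diagonal entries nor the traceless parts of the diagonal blocks.

Let $x_j=c_j/\sigma_j$ for $j\notin\mathcal A$. For every $j$, let $B_j$ be the traceless part of $H_j/(\sqrt\rho\,\lambda_j)$. These variables are independent. Each $x_j$ is standard normal on $E_j$, and each $B_j$ is the traceless part of a GOE matrix.

Let $\mathcal L$ be the linear map from $h$ to these variables. Then $\mathcal L\xi$ is standard Gaussian for the squared norm $\sum\|x_j\|^2+\frac12\sum\|B_j\|_F^2$. Adding a multiple of the identity to a matrix does not change $\kappa$, so membership of $T_k$ depends only on $\mathcal Lh$.

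**The reduced projection.** In orthonormal coordinates for $\mathcal Lh$, write $\xi=\xi^\perp+\Upsilon\mathcal L^T\mathcal L\xi$. The two terms are independent and $\Upsilon^{-1}$-orthogonal. The projection $\Pi_k$ leaves $\xi^\perp$ unchanged and replaces $\mathcal L\xi$ by its nearest admissible point.

For $j\notin\mathcal A$, the condition $\kappa(B',x')\le r_j$ means that $x'$ lies in an invariant subspace of $B'$ of dimension $r_j$. For a given subspace with projection $P$, the nearest such pair is $(Px_j,\,PB_jP+QB_jQ)$. Its squared distance is $\|Qx_j\|^2+\|QB_jP\|_F^2$.

For $j\in\mathcal A$, the subspace has dimension $1+r_j$ and contains $\beta_j$. The squared distance is $\|QB_jP\|_F^2$. In an orthonormal basis starting with $\beta_j/\|\beta_j\|$, this again has the form (4.1), with the off-diagonal part of the first column as $x_j$.

The trace does not affect either expression. The reduced projection at $k=u+r$ is thus the allocation problem of Section 4.

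**The covariance.** By (S.4), $\mathrm{Cov}(b,x_j)=\sqrt{\gamma_j}P_j$ for $j\notin\mathcal A$. Also $b$ is independent of every $B_j$. The coefficient component of $\Pi_k(\xi)$ is therefore

$$
\Big(b-\sum_{j\notin\mathcal A}\sqrt{\gamma_j}\,x_j\Big)+\sum_{j\notin\mathcal A}\sqrt{\gamma_j}\,\hat x_j .
$$

The first term is independent of the second, and has covariance $\mathrm{Var}(b)-\sum_{j\notin\mathcal A}\gamma_jP_j$.

The reduced problem is equivariant under separate orthogonal transformations of the spaces $E_j$, $j\notin\mathcal A$. Hence the $\hat x_j$ are centered and uncorrelated, each with scalar covariance on $E_j$. Since $\hat x_j$ is an orthogonal projection of $x_j$, that covariance is $\{1-g_j(r)\}P_j$. Adding the two covariances proves the theorem. $\square$

### S.5. Proof of Lemma 2

We work over the complex numbers. The lower bound starts from the fact that a finite compression of the unilateral shift has a kernel when its space contains the first basis vector. Halmos [14] used this fact to study quasitriangularity. The extremal construction has the form of a normalized lattice filter [13].

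**The lower bound.** The orthonormal polynomials of the semicircle law give an orthonormal basis $e_0=e,e_1,\dots$ of the cyclic subspace of $e$. In this basis $Me_l=e_{l-1}+e_{l+1}$, with $e_{-1}=0$.

Define $Se_l=e_{l+1}$ on this subspace, and $S=\exp\{i\arccos(M/2)\}$ on its orthogonal complement. Then

$$
M=S+S^*,\qquad S^*S=I,\qquad SS^*=I-ee^*.
$$

Let $T$ be the compression of $S$ to the range of $P$. Put $U=QSP$ and $V=QS^*P$. On that range,

$$
U^*U=I-T^*T,\qquad V^*V=I-TT^*-ee^*.
$$

The finite matrices $I-T^*T$ and $I-TT^*$ have the same eigenvalues. Since $T^*e=0$, the vector $e$ is an eigenvector of $I-TT^*$ with eigenvalue $1$. Subtracting $ee^*$ changes that one eigenvalue to zero. Thus $\|U\|_1=\|V\|_1+1$, and

$$
\|QMP\|_1=\|U+V\|_1\ge\|U\|_1-\|V\|_1=1.
$$

**Attainment.** Take a Hilbert space with orthonormal basis $y_0,\dots,y_{L-1}$ and $z_l$, where $l$ runs over the integers $l\le L-1$. Put $a_j=(j+1)/L$ and $b_j=(1-a_j^2)^{1/2}$. Define

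$$
Sy_j=b_jy_{j+1}+a_jz_j,\qquad Sz_{j+1}=-a_jy_{j+1}+b_jz_j\qquad(0\le j\le L-2),
$$

$$
Sy_{L-1}=z_{L-1},\qquad Sz_l=z_{l-1}\quad(l\le0).
$$

This is an isometry with range $y_0^\perp$. The vectors $S^ly_0$ are therefore orthonormal. Their closed span $\mathcal H_0$ reduces $S$, and $y_0$ has the semicircle spectral measure for $M=S+S^*$.

Let $P$ project onto $\mathrm{span}(y_0,\dots,y_{L-1})$. We have $S^*y_0=0$ and $S^*y_{j+1}=b_jy_j-a_jz_{j+1}$. With $a_{-1}=0$, this gives

$$
QMy_j=(a_j-a_{j-1})z_j=z_j/L .
$$

So the singular values are as claimed.

It remains to show that each $y_j$ lies in $\mathcal H_0$. The space $\mathcal F=\mathrm{span}\{y_j,z_j:0\le j<L\}$ is invariant under $S^*$. Its projection onto $\mathcal H_0^\perp$ is finite-dimensional and also invariant under $S^*$. The operator $S$ is unitary on $\mathcal H_0^\perp$. If this projection were nonzero, there would be a nonzero $v\perp y_0$ with $Sv=\zeta v$ and $|\zeta|=1$.

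The coordinates of $v$ on $z_0,z_{-1},\dots$ would have equal moduli, so they vanish. Suppose its $y_j$ and $z_j$ coordinates vanish, with $j\le L-2$. The $z_j$ coordinate of $Sv=\zeta v$ forces its $z_{j+1}$ coordinate to vanish, because $b_j>0$. The $y_{j+1}$ coordinate of the same equation then forces its $y_{j+1}$ coordinate to vanish. By induction $v=0$, a contradiction.

Thus $\mathcal F\subset\mathcal H_0$. All coefficients are real, so each $y_j$ is a limit of real polynomials in $M$ applied to $y_0$. Cyclic operators with the same spectral measure are unitarily equivalent, which transfers the construction to any pair $(M,e)$ in the lemma. $\square$

### S.6. Proof of Theorem 3

We first transfer Lemma 2 to matrices.

**Lemma 3.** *Let $M_m$ be real symmetric matrices with $\limsup\|M_m\|\le2$. Let $e=e^{(m)}$ be unit vectors such that each moment $e^TM_m^le$ converges to the corresponding semicircle moment. Fix $L$. Any minimizers of $\|QM_mP\|_F^2$ over real orthogonal projections of rank $L$ with $Pe=e$ satisfy*

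$$
\|QM_mP\|_F^2\to1/L,\qquad \|QM_me\|^2\to1/L^2.
$$

*Proof.* For a subspace with basis $v_1,\dots,v_L$, let $G_i$ be the matrix with entries $\langle M^iv_a,v_b\rangle$. Then

$$
\|QMP\|_F^2=\mathrm{tr}(G_0^{-1}G_2)-\mathrm{tr}\{(G_0^{-1}G_1)^2\}.
$$

Approximate the basis of the extremal subspace in Lemma 2 by vectors $f_a(M)e$, with real polynomials $f_a$ and $f_1=1$. The matrices $G_i$ formed from $f_a(M_m)e$ converge, by convergence of moments. Hence the upper limit of the minima is at most $1/L$.

For the lower bound, clip the eigenvalues of $M_m$ to $[-2,2]$ to obtain $M'_m$. Then $\|M_m-M'_m\|\to0$. Let $q_m$ be the quantile function of the spectral measure of $e$ for $M'_m$, and let $q_\infty$ be the semicircle quantile function. The functions $q_m$ are monotone, take values in $[-2,2]$ and converge pointwise to $q_\infty$. The limit is continuous with endpoint values $-2$ and $2$, so the convergence is uniform.

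The map $f(M'_m)e\mapsto f\circ q_m$ embeds the cyclic subspace of $e$ isometrically in $L^2(0,1)$. It sends $e$ to the constant $1$ and intertwines $M'_m$ with multiplication by $q_m$. Keep the orthogonal complement of the cyclic subspace as a direct summand. This embedding preserves the nonzero singular values of $QM'_mP$.

Replacing $q_m$ by $q_\infty$ gives an operator to which Lemma 2 applies. Therefore, for every admissible $P$,

$$
\|QM_mP\|_1\ge1-L\big(\|M_m-M'_m\|+\|q_m-q_\infty\|_\infty\big)=1-o(1).
$$

Let $t_1,\dots,t_L$ be the singular values of $QM_mP$ on the range of a minimizing $P$. The two bounds give

$$
\sum_i(t_i-1/L)^2=\sum_it_i^2-\frac2L\sum_it_i+\frac1L\le o(1).
$$

Thus every $t_i$ tends to $1/L$. Since $e$ is a unit vector in the range of $P$, both conclusions follow. $\square$

**One block.** Consider (4.1) for a single block $(x,A)$ of size $m$. Let $D(r)$ be the minimum, and let $\hat x^{(r)}$ be the projected vector. With an independent $\zeta\sim N(0,2)$, form

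$$
M_m=\frac1{\sqrt m}\begin{pmatrix}\zeta&x^T\\x&A\end{pmatrix},
$$

and let $e$ be the first coordinate vector.

This is a scaled GOE matrix. In probability, its normalized traces of powers converge to the semicircle moments, and its norm converges to $2$ [1, Section 2.1]. By orthogonal invariance, given the eigenvalues, $e^TM_m^le$ has mean $\mathrm{tr}(M_m^l)/(m+1)$ and variance at most $2\|M_m\|^{2l}/(m+1)$. The hypotheses of Lemma 3 therefore hold in probability, and we apply it along almost surely convergent subsequences.

Projections of rank $r+1$ fixing $e$ have the form $P'=\mathrm{diag}(1,P)$, with $P$ of rank $r$. For these,

$$
m\|Q'M_mP'\|_F^2=\|Qx\|^2+\|QAP\|_F^2,\qquad m\|Q'M_me\|^2=\|Qx\|^2.
$$

For each fixed $r$, Lemma 3 gives

$$
\frac{D(r)}m\xrightarrow{p}\frac1{r+1},\qquad \frac{\|x-\hat x^{(r)}\|^2}m\xrightarrow{p}\frac1{(r+1)^2}. \tag{S.5}
$$

The second variable is bounded by the uniformly integrable $\|x\|^2/m$. Hence

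$$
g_{m,r}:=\mathrm E\|x-\hat x^{(r)}\|^2/m\to(r+1)^{-2}.
$$

In the isotropic case there is only one nonempty block, and its $\gamma_j$ is positive. Theorem 2 now proves (ii).

**Arbitrary spectra.** Let $g^*_{m,r}$ be the minimum of $g_j(r)$ over all partitions $(m_i)$ of $m$ and all nonempty blocks $j$. The inequality in (i) follows from Theorem 2, and $g^*_{m,r}\le g_{m,r}$.

To bound $g^*_{m,r}$ from below, take any sequence of partitions and blocks $j$ with $m\to\infty$. We may assume $r\ge1$ and pass to subsequences.

If $m_j\to\infty$, then $r_j\le r$ gives

$$
\|x_j-\hat x_j\|^2\ge\min_{0\le t\le r}\|x_j-\hat x_j^{(t)}\|^2.
$$

By (S.5) and Fatou's lemma, $\liminf g_j(r)\ge(r+1)^{-2}$.

Suppose instead that $m_j$ is constant. Each $D_i$ is nonincreasing, since it is a squared distance to an increasing family of sets. If $r_j\ge1$, moving one dimension from block $j$ to another block cannot lower the optimal cost. Thus

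$$
D_i(r_i)-D_i(r_i+1)\le D_j(0)=\|x_j\|^2=O_p(1) \tag{S.6}
$$

for every $i\ne j$ with $r_i<m_i$. There are two cases.

* Some block size $m_i$ tends to infinity. By (S.5), $D_i(t)-D_i(t+1)\to\infty$ in probability for each $t<r$.
* All block sizes stay bounded, so the number of nonempty blocks tends to infinity. Projecting onto an eigenvector $v_i$ of $A_i$ gives $D_i(0)-D_i(1)\ge(v_i^Tx_i)^2$. These lower bounds are independent $\chi_1^2$ variables. The $r$ largest among $i\ne j$ all diverge in probability. If $r_j\ge1$, at least one of those $r$ blocks has $r_i=0$.

In either case, (S.6) implies $\mathrm P(r_j\ge1)\to0$, so $g_j(r)\to1$. This proves $g^*_{m,r}\to(r+1)^{-2}$.

**Simple eigenvalues.** Every nonempty block now has size one, and the allocation selects the $r$ largest $x_j^2$. By symmetry, $g_j(r)\ge1-r\,\mathrm E\max_ix_i^2/m$. Since $\mathrm E\exp(x_i^2/4)=\sqrt2$, Jensen's inequality gives $\mathrm E\max_ix_i^2\le4\log(2m)$. This proves (iii). $\square$

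### S.7. Proof of Proposition 1

Take $p=m+1$, $X\sim N(0,\Sigma_X)$ with $\Sigma_X=\mathrm{diag}(1,\dots,p)$, and $\beta_\pi=(\eta,0,\dots,0)^T$ with $\eta\ne0$. Then $u=1$. With $\mathbf 1\in\mathbb R^m$ the vector of ones, put

$$
\Lambda=(I_m+\mathbf 1\mathbf 1^T)/2,\qquad V=\mathrm{diag}(1,\Lambda^{-1}),\qquad a=(0,\mathbf 1^T)^T.
$$

We first arrange that $\mathrm{avar}(\tilde\beta)=V$. Choose $t>0$ so small that $B=t\Sigma_XV\Sigma_X<\Sigma_X$. Let

$$
\varepsilon=\sigma(X)\varepsilon_0,\qquad \sigma^2(x)=\exp\{-x^T(B^{-1}-\Sigma_X^{-1})x/2\},
$$

where $\varepsilon_0$ is normal, independent of $X$, and has $\pi$th expectile zero. Conditions (A1)–(A3) hold.

We have $w(\varepsilon)=w(\varepsilon_0)$, $\mathrm E\{\sigma^2(X)X\}=0$ and $\mathrm E\{\sigma^2(X)XX^T\}\propto B$. So $\mathrm{avar}(\tilde\beta)$ is a positive multiple of $V$, and rescaling $\varepsilon_0$ makes it equal to $V$. In particular,

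$$
\mathrm{avar}(a^T\tilde\beta)=2m/(m+1)<2.
$$

The law of $\xi$ does not depend on $\eta$. The cone $T_2$ requires at most one of

$$
c_j=b_j+\eta H_{j1}/(j-1),\qquad j=2,\dots,p,
$$

to be nonzero. Let $\Lambda_\eta=\mathrm{Var}(c)^{-1}$. Let $\hat c$ be the nearest vector with at most one nonzero entry, in the metric $\Lambda_\eta$. As in Section S.4, the limit of the contrast is $\mathbf 1^T\Lambda^{-1}\Lambda_\eta\hat c$ plus an independent centered term.

As $\eta\to0$, we have $\Lambda_\eta\to\Lambda$. Put $y=\Lambda(b_2,\dots,b_p)^T\sim N(0,\Lambda)$. Since $\Lambda$ has unit diagonal, $\hat c$ converges almost surely to the vector that retains only the entry of $y$ with largest absolute value. Fatou's lemma gives

$$
\liminf_{\eta\to0}\mathrm{avar}(a^T\hat\beta_2)\ge\mathrm E\max_jy_j^2\ge\tfrac12\mathrm E\max_{1\le j\le m}\zeta_j^2 .
$$

For the last inequality, represent $y_j=(\zeta_0+\zeta_j)/\sqrt2$ with independent standard normals, and apply Jensen's inequality in $\zeta_0$. The right side tends to infinity with $m$. Choose $m$ large and then $\eta\ne0$ small. $\square$

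### S.8. Proof of Corollary 2

For $k<u$, Lemma 1 shows that $\Theta_k$ is at a positive distance from $\theta_0$. By (S.2), $J_{n,k}/n$ is bounded away from zero with probability tending to one. These dimensions are therefore asymptotically never selected.

For distinct $k,l\ge u$, the difference $J_k-J_l$ is homogeneous of degree two in $\xi$. The radius $\|\xi\|_\Upsilon$ has a continuous law and is independent of the direction. Hence $J_k-J_l$ equals the nonzero constant $\omega(l-k)$ with probability zero. So $k^*$ is almost surely unique, and Theorem 1 gives the stated limit.

In the isotropic case, $r^*=k^*-u$ minimizes $D(r)+\omega r$. It is invariant under the orthogonal transformations used in Section S.4. That proof gives the covariance formula with

$$
g=\mathrm E\|x-\hat x^{(r^*)}\|^2/m .
$$

Uniform integrability lets us pass to expectations in each of the following cases.

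(i) Suppose $c>1/2$. By (S.5), with probability tending to one, $D(0)-D(1)<\omega$ and $D(0)<2\omega$. These inequalities force $r^*=0$. Hence $g\to1$.

(ii) Suppose $c<1/2$. Then $D(0)-D(1)>\omega$ with probability tending to one, so $r^*\ge1$. For $r=1,2$, apply the second limit in (S.5). For all $r\ge3$, use

$$
\|x-\hat x^{(r)}\|^2\le D(3)=m\{1/4+o_p(1)\}.
$$

Together these give $\limsup g\le1/4$.

(iii) Suppose $c=0$. For every fixed $R$,

$$
\|x-\hat x^{(r^*)}\|^2\le D(r^*)\le D(R)+\omega R .
$$

Thus $\limsup g\le1/(R+1)$. Letting $R\to\infty$ completes the proof. $\square$
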